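# How Much Worse Than Its Best Attribute Can Boosting Rank?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is known to maximize the area under the ROC curve (AUC) implicitly. This paper asks how much of the ranking performance of a single attribute survives when decision stumps on all attributes are boosted to convergence. If some attribute has a ranking error $1-\mathrm{AUC}$ of at most $\varepsilon$, the worst-case ranking error of AdaBoost and Ada²Boost is shown to be $(e^{-2}+o(1))\,\varepsilon\ln(1/\varepsilon)/(\ln\ln(1/\varepsilon))^2$. For the logistic loss it is of order $\sqrt\varepsilon/\ln(1/\varepsilon)$. The best order that any differentiable convex loss can guarantee is $\varepsilon\sqrt{\ln(1/\varepsilon)}$, and the Matsushita loss attains it. The bounds do not depend on the number of attributes or examples. They are derived from the geometry of the PN space that remains after all base classifiers have been stratified.

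## 1 Introduction

AdaBoost [1] was designed for classification, but its ensembles also rank well. Scholz [2] explained this in PN spaces, the unscaled versions of ROC spaces. His variant Ada²Boost, a case of confidence-rated boosting [3], repeatedly stratifies the two subsets induced by a base classifier. The reweighted examples span a shrinking inner PN space, whose area bounds the ranking error. Rudin and Schapire [4] give another explanation, through an equivalence with RankBoost.

In the experiments of [2] the base classifiers are decision stumps, and the AUC rises steadily as stumps are added. Stumps can reproduce the ranking given by any one attribute. One might therefore expect the final ensemble to rank about as well as the best attribute, whatever the other attributes are. This paper determines how far that expectation is justified.

Suppose that one attribute has a ranking error of at most $\varepsilon$, and let $\lambda:=\ln(1/\varepsilon)$. The area bound, applied to the best single stump, guarantees an error of $O(\sqrt\varepsilon)$ for the ensemble. The true worst cases at convergence, as $\varepsilon\to0$, are as follows.

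| Loss | Worst-case ranking error |
|---|---|
| logistic | $\Theta(\sqrt\varepsilon/\lambda)$ |
| exponential (AdaBoost, Ada²Boost) | $(e^{-2}+o(1))\,\varepsilon\lambda/\ln^2\lambda$ |
| Matsushita | $\Theta(\varepsilon\sqrt\lambda)$ |
| every differentiable convex loss | $\Omega(\varepsilon\sqrt\lambda)$ |

So additional attributes can cost an unbounded factor under every such loss, and the exponential loss is not the one that keeps this factor smallest. The upper bounds hold for arbitrary sets of base classifiers, against any ranking whose thresholds these classifiers can express.

Earlier guarantees are of a different kind. Kotłowski et al. [5] and Agarwal [6] bound the ranking regret by the square root of the excess loss over the Bayes predictor. This excess need not be small when the ensemble cannot represent that predictor. For misspecified linear models there are strong negative results, due to Long and Servedio [7] for classification and to Rudin and Wang [8] for ranking. Closest in spirit is the work of Ben-David et al. [9], whose way of comparing convex losses by their worst-case guarantees is adopted here. They treat classification, where a guarantee requires a competitor with a margin, and find the hinge loss to be optimal up to a factor of 2. The present bounds involve no margin or norm.

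## 2 Formal framework and elementary properties

An example set $\mathcal E$ is a finite set of examples $(x,y)$ with labels $y\in\{+1,-1\}$ and masses $d(x,y)>0$. It is assumed to be stratified, so that each class has total mass 1. Throughout, $0<\varepsilon<1$ and $\lambda=\ln(1/\varepsilon)$, and asymptotic statements refer to $\varepsilon\to0$.

**Definition 1.** *The ranking error $\mathrm{AOC}(f)=1-\mathrm{AUC}(f)$ of a real-valued score $f$ is the total product mass of the pairs of a positive $x^+$ and a negative $x^-$ with $f(x^+)<f(x^-)$, plus half of the mass of the tied pairs.*

Let $\mathcal H$ be a set of base classifiers with values in $\{+1,-1\}$ that contains the constant classifiers and is closed under negation. The ensembles form its linear span $V$, regarded as a finite-dimensional space of functions on $\mathcal E$.

**Definition 2.** *A score $s$ is* available *if the indicator of $\{s>c\}$ belongs to $V$ for every $c$. The sets $\{s=c\}$ are its* levels.

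Every function of an available score belongs to $V$. With decision stumps every attribute is available. With halfspaces every linear score is available, and with trees of depth $k$ so is every ranking of the leaves of such a tree.

A *loss* is a convex differentiable function $\ell:\mathbb R\to\mathbb R$ that is bounded from below and has $\ell'(0)<0$. Boosting minimizes $L(f):=\sum d(x,y)\,\ell(yf(x))$ over $V$. To this end it gives each example the weight $d(x,y)\,\omega(yf(x))$, where $\omega:=-\ell'$. The function $\omega$ is continuous and nonincreasing.

A loss is called *regular* if it is strictly convex and decreases to 0 at $+\infty$. The exponential, logistic and Matsushita losses are regular:
$$\ell_{\exp}(a)=e^{-a},\qquad \ell_{\log}(a)=\ln(1+e^{-a}),\qquad \ell_{\rm Mat}(a)=\sqrt{1+a^2}-a .$$
Boosting with the last one was studied by Nock and Nielsen [10].

**Definition 3.** *A* run *is a sequence $f_t\in V$ with $L(f_t)\to\inf_V L$. The guarantee $\Psi_\ell(\varepsilon)$ is the supremum of $\limsup_t\mathrm{AOC}(f_t)$ over all runs, for all $\mathcal E$ and $\mathcal H$ that admit an available score $s$ with $\mathrm{AOC}(s)\le\varepsilon$.*

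In PN space a subset with positive mass $p$ and negative mass $n$ is a box $(p,n)$. Area-preserving stratification [2] turns it into a square of side $\sqrt{pn}$.

**Definition 4.** *The* area *of a finite list of boxes $(p_i,n_i)$ is $A:=\frac12\sum_{i,j}\min(p_in_j,\,p_jn_i)$.*

This is the least misranked mass of any score that is constant on each box. Indeed, box $i$ costs $p_in_i/2$, and two distinct boxes cost at least $\min(p_in_j,p_jn_i)$. Sorting by $p/n$ attains all these values.

For $\theta\in\mathbb R$ let $k_\theta(t):=\sqrt2\,e^{\theta-t}$ for $t>\theta$, and $k_\theta(t):=0$ otherwise. These are unit vectors in $L^2(\mathbb R)$ with $\langle k_\theta,k_{\theta'}\rangle=e^{-|\theta-\theta'|}$.

**Proposition 1.** *For each box with $p_in_i>0$ let $z_i:=\sqrt{p_in_i}$ and $\theta_i:=\frac12\ln(p_i/n_i)$. Then $2A=\|\sum_i z_ik_{\theta_i}\|^2$. In particular, $\sqrt A$ is subadditive when lists are joined.*

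*Proof.* Boxes with $p_in_i=0$ do not contribute to $A$. For the others, $\min(p_in_j,p_jn_i)=z_iz_je^{-|\theta_i-\theta_j|}$. ∎

The next bound is a convenient weak form of the isoperimetric inequality for the Lorentzian length $\sqrt{dp\,dn}$, cf. [11]. Menon et al. [12] give a bound with a similar purpose for the squared loss.

**Proposition 2.** *If $\sum p_i\le1$, $\sum n_i\le1$ and $A\le\varepsilon$, then $Z:=\sum\sqrt{p_in_i}\le\sqrt\varepsilon\,(1+\sqrt\lambda)$.*

*Proof.* Let $\phi:=\int_{-\lambda/2}^{\lambda/2}k_t\,dt$. Since $\int_{\mathbb R}e^{-|\theta-t|}dt=2$, we have $\|\phi\|^2\le2\lambda$. Bounding the two omitted tails of this integral gives $\langle\phi,k_\theta\rangle\ge2-\sqrt\varepsilon\,(e^{\theta}+e^{-\theta})$. As $z_ie^{\theta_i}=p_i$ and $z_ie^{-\theta_i}=n_i$, it follows that
$$2Z-2\sqrt\varepsilon\le\Big\langle\phi,\sum z_ik_{\theta_i}\Big\rangle\le\sqrt{2\lambda}\,\sqrt{2\varepsilon}.\qquad∎$$

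## 3 Boosting

### 3.1 Limits of runs

The infimum of $L$ need not be attained, because boosting may drive the weights of some examples to zero. The following description of the limit is standard, cf. [13, 14].

**Proposition 3.** *Let $\ell$ be regular, and let $f_t\in V$ have bounded loss. After passing to a subsequence, there are $S\subseteq\mathcal E$ and $f\in V$ such that $f_t\to f$ on $S$ and $yf_t(x)\to+\infty$ outside $S$. Let $w(x,y):=d(x,y)\,\omega(yf(x))$ on $S$. The subsequence is a run if and only if*
$$\sum_{(x,y)\in S}w(x,y)\,y\,g(x)=0\quad\text{for all }g\in V. \tag{1}$$
*Along the subsequence, $\limsup\mathrm{AOC}(f_t)$ is at most the mass $I$ of the pairs within $S$ that have $f(x^+)\le f(x^-)$.*

*Proof.* The margins $yf_t(x)$ are bounded from below. Along a subsequence each of them therefore converges or tends to $+\infty$. Let $S$ consist of the examples of the first kind. The restriction of $V$ to $S$ is closed, which yields $f$.

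Let $L_S$ be the loss summed over $S$ only. Then $L\ge L_S$, and $L(f_t+g)\to L_S(f+g)$ for all $g\in V$. Hence $\inf L=\inf L_S$. So the subsequence is a run exactly if $f$ minimizes the convex function $L_S$, and this is condition (1).

Finally, $f_t(x^+)-f_t(x^-)$ is a sum of two margins. It tends to $+\infty$ unless both examples lie in $S$. ∎

Let $r_t:=\max_{h\in\mathcal H}\sum d(x,y)\,\omega(yf_t(x))\,y\,h(x)$ be the unnormalized edge of the most accurate base classifier. By Prop. 3, applied to every subsequence, a sequence with bounded loss and $r_t\to0$ is a run.

A step of AdaBoost with this base classifier gives $L(f_{t+1})^2=L(f_t)^2-r_t^2$. A step of Ada²Boost reduces the loss at least as much [2, Theorem 1]. On a pure subset any sufficiently large finite confidence may be used, and a perfect base classifier ends the process with zero error. Thus $r_t\to0$, and both algorithms produce runs. For the exponential loss the initial stratification is immaterial, since skewing the classes only rescales $L$ and shifts its argument by a constant.

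### 3.2 The inner PN space

Condition (1) says that in the limit all levels of an available score are stratified at once. They appear as squares along the diagonal of the inner PN space. To return from weights to masses, put
$$\alpha(a):=1/\omega(a),\qquad\beta(a):=1/\omega(-a)$$
wherever the denominators are positive. There $\alpha$ is nondecreasing and $\beta$ is nonincreasing.

**Proposition 4.** *In the setting of Prop. 3, assume (1), and let $s$ be available with $\mathrm{AOC}(s)\le\varepsilon$. Then both classes have the same total weight $m$. Lay out the positives of $S$ along $[0,m]$ in increasing order of $f$, each as an interval of length $w(x,y)$, and let $F(u)$ be the score at position $u$. Define $G$ in the same way for the negatives. Then*
$$\int\alpha(F)\le1,\qquad\int\beta(G)\le1,\qquad\int(F-G)=0, \tag{2}$$
$$I=\iint_{F(u)\le G(v)}\alpha(F(u))\,\beta(G(v))\,du\,dv, \tag{3}$$
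$$J:=\iint_{u<v}\alpha(F(u))\,\beta(G(v))\,du\,dv\le\varepsilon. \tag{4}$$

*Proof.* Taking $g=1$ and $g=f$ in (1) gives the equality of the total weights and the last part of (2). The integral of $\alpha(F)$ or $\beta(G)$ over the interval of an example is its mass. This gives the rest of (2), and (3).

For (4), first lay out both classes in increasing order of $s$ instead. By (1), each level occupies the same interval on both axes. The part of $\{u<v\}$ outside the resulting diagonal squares consists of pairs that $s$ misranks. Within a square, reversing the order on both axes exchanges its two triangles. We may therefore assume that the triangle $u<v$ carries at most half of the integral over the square. For this layout $J\le\mathrm{AOC}(s)$.

Now sort the positives by $f$. This does not increase $\int_0^v\alpha(F)$ for any $v$, so it does not increase $J$. Sorting the negatives next does not increase $\int_u^m\beta(G)$ for any $u$, so again $J$ does not increase. ∎

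To bound $\Psi_\ell$ for a regular loss it now suffices to bound $I$, since one can start from a subsequence along which $\mathrm{AOC}(f_t)$ tends to its upper limit. If $m=0$ then $I=0$, so $m>0$ is assumed below.

### 3.3 AdaBoost and Ada²Boost

Combining Prop. 2 with the area bound of [2] would lose a factor of about $\lambda$. The stratification of all levels allows a smaller factor.

**Theorem 1.** $\Psi_{\exp}(\varepsilon)\le(e^{-2}+o(1))\,\varepsilon\lambda/\ln^2\lambda$.

*Proof.* The integrand in (3) and (4) is $e^{F(u)-G(v)}$. Cut $[0,m]$ into finitely many intervals on which $F$ and $G$ are both constant. Assign the box $(\delta e^F,\delta e^{-G})$ to an interval of length $\delta$. Ranking these boxes from left to right costs exactly $J$, so their area is at most $\varepsilon$. By (2) and Prop. 2,
$$Z:=\int_0^m e^{(F-G)/2}\le\sqrt\varepsilon\,(1+\sqrt\lambda). \tag{5}$$

Fix $M>2$. Let $B:=\{u: F(u)-G(u)\le-M\}$, let $C$ be its complement, and write $|B|=bm$. Since $\int(F-G)=0$, we have $b<1$, and the mean of $F-G$ on $C$ is at least $Mb/(1-b)$. Jensen's inequality on $C$, together with $\ln(1-b)\ge-b/(1-b)$, yields
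$$Z\ge m(1-b)\exp\frac{Mb}{2(1-b)}\ge m\exp\frac{(M-2)b}{2}.$$
Consequently
$$m\le Z,\qquad |B|\le Z\,b\,e^{-(M-2)b/2}\le\frac{2Z}{e(M-2)}. \tag{6}$$

We split the domain of (3), on which the integrand equals $\langle k_{F(u)},k_{G(v)}\rangle$.

*Pairs with $u\in C$ or $v\in C$.* Since $F$ is nondecreasing and $F>G-M$ on $C$,
$$\Big\|\int_C k_{F(u)}\,du\Big\|^2=2\iint_{u<v;\ u,v\in C}e^{F(u)-F(v)}\le2e^MJ .$$
In the same way $\|\int_Ck_{G(v)}\,dv\|^2\le2e^MJ$. The corresponding integrals over $[0,m]$ have norm at most $m$. By Cauchy–Schwarz these pairs contribute at most $2m\sqrt{2e^M\varepsilon}$.

*Pairs in $B\times B$ with $G(v)-F(u)\ge M/2$.* These contribute at most $m^2e^{-M/2}$.

*The remaining pairs.* They form the set
$$\Gamma:=\{(u,v)\in B\times B:\ 0\le G(v)-F(u)<M/2\},$$
on which the integrand is at most 1. For $(u,v)\in\Gamma$ we have
$$F(v)\le G(v)-M<F(u)-M/2 .$$
So $\Gamma$ defines a graph on the intervals that make up $B$, with each edge occurring once and directed towards the smaller value of $F$. A triangle would consist of pairs $(u,v),(v,v'),(u,v')\in\Gamma$. The first two imply $G(v')<F(v)+M/2<F(u)$, which contradicts the third.

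The graph is therefore triangle-free. By the theorem of Motzkin and Straus [15], a triangle-free graph with vertex weights $\delta_i\ge0$ satisfies $\sum_{\text{edges }ij}\delta_i\delta_j\le\frac14(\sum\delta_i)^2$. Hence $|\Gamma|\le|B|^2/4$.

Adding the three parts and using (6),
$$I\le\frac{Z^2}{e^2(M-2)^2}+Z^2e^{-M/2}+2Z\sqrt{2e^M\varepsilon}.$$
Choose $M:=\ln\lambda-6\ln\ln\lambda$ and insert (5). The first term gives the claimed bound, and the other two are $O(\varepsilon\lambda/\ln^3\lambda)$. ∎

### 3.4 Bounded weights

When $\omega$ is bounded, a given weight always stands for a proportional amount of mass or more. Positives with low scores carry much weight, which is matched by negatives on the same levels of $s$. So there cannot be many such positives if $s$ ranks well.

**Proposition 5.** *If $\ell$ is regular and $\omega\le\kappa$, then in the setting of Prop. 4*
$$I\le\inf_VL\cdot\sup_{a\ge0}\frac{\min\{1,\sqrt{2\kappa\varepsilon\,\alpha(a)}\}}{\ell(-a)} .$$

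*Proof.* Let $P(a)$ be the mass of the positives in $S$ with $f\le a$. They occupy an interval $[0,b]$. For $v\le b$ we have $\beta(G(v))\ge1/\kappa\ge\alpha(F(v))/(\kappa\alpha(a))$. By (4),
$$\varepsilon\ge\frac1{\kappa\alpha(a)}\iint_{u<v\le b}\alpha(F(u))\,\alpha(F(v))=\frac{P(a)^2}{2\kappa\alpha(a)} .$$
Thus $P(a)\le\min\{1,\sqrt{2\kappa\varepsilon\alpha(a)}\}$. By symmetry the same bound holds for the mass of the negatives in $S$ with $f\ge-a$.

Charge a pair with $f(x^+)\le f(x^-)$ to $x^-$ if $f(x^-)\ge0$, and to $x^+$ otherwise. The charged example has a margin $-a\le0$, and the total mass of its partners obeys the bound just shown. That example contributes $d(x,y)\,\ell(-a)$ to $L_S(f)=\inf_VL$. Summing over the charged examples proves the claim. ∎

The Matsushita loss has bounded weights. It also has the same minimum $2\sqrt{pn}$ on a box as the exponential loss, namely the splitting criterion of Kearns and Mansour [16]. The next proof uses both properties.

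**Theorem 2.** *For all $\varepsilon\in(0,1)$ we have $\Psi_{\rm Mat}(\varepsilon)\le4\varepsilon\,(1+\sqrt\lambda)$. Moreover, $\Psi_{\log}(\varepsilon)=O(\sqrt\varepsilon/\lambda)$.*

*Proof.* The levels of $s$ form boxes $(p_i,n_i)$ of area at most $\varepsilon$, and an ensemble can give each level any score.

For the Matsushita loss substitute $a=\sinh\theta$. Then $\ell(\pm a)=e^{\mp\theta}$ and $\omega(a)=2/(1+e^{2\theta})$. Optimizing each level and applying Prop. 2,
$$\inf_VL\le2\sum\sqrt{p_in_i}\le2\sqrt\varepsilon\,(1+\sqrt\lambda).$$
We may take $\kappa=2$, and $\alpha(a)\le e^{2\theta}=\ell(-a)^2$ for $a\ge0$. The supremum in Prop. 5 is therefore at most $2\sqrt\varepsilon$.

For the logistic loss, pure levels contribute nothing to the infimum. Giving any other level the score $2\theta_i$ costs at most
$$z_ie^{-|\theta_i|}(1+\ln2+2|\theta_i|)\le2z_i(1+|\theta_i|)e^{-|\theta_i|}.$$
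The vector $\phi:=\int_{\mathbb R} e^{-|t|}k_t\,dt$ has norm at most 2 and satisfies $\langle\phi,k_\theta\rangle=(1+|\theta|)e^{-|\theta|}$. By Prop. 1 we get $\inf_VL\le4\sqrt{2\varepsilon}$.

Here $\kappa=1$, and for $a\ge0$ we have $\alpha(a)\le2e^a$ and $\ell(-a)\ge\max(a,\ln2)$. The quotient in Prop. 5 is thus at most $2\varepsilon^{1/4}/\ln2$ for $a\le\lambda/2$, and at most $2/\lambda$ for $a\ge\lambda/2$. ∎

Fig. 1 shows greedy coordinate descent on the Matsushita loss. Since $\ell_{\rm Mat}''\le1$ and the total mass is 2, each step lowers $L$ by at least $r_t^2/4$. Hence $r_t\to0$, and the algorithm produces a run. It needs to know neither $s$ nor $\varepsilon$.

```
Scale each class to mass 1 and let f := 0
for t = 1, 2, ... do
    w(x,y) := d(x,y) · (1 − y f(x) / sqrt(1 + f(x)²))
    h_t := base classifier maximizing r_t = Σ w(x,y) y h(x)
    f := f + (r_t / 2) · h_t
end for
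```
**Fig. 1.** Boosting with the Matsushita loss

## 4 Worst-case example sets

The lower bounds reverse the analysis. We prescribe the inner PN space and then construct an example set that leads to it. In this section $\ell$ may be any loss.

**Definition 5.** *A* design *is a finite list of triples $(m_i,F_i,G_i)$ with $m_i>0$, $\omega(F_i)>0$, $\omega(-G_i)>0$ and*
$$\sum_i m_i(F_i-G_i)=0. \tag{7}$$
*Its boxes are $(p_i,n_i):=(m_i\alpha(F_i),\,m_i\beta(G_i))$.*

A triple describes a level whose positives have score $F_i$, whose negatives have score $G_i$, and whose two classes both have weight $m_i$.

**Proposition 6.** *Let the boxes of a design have area at most $A'$, and let $\sum p_i$ and $\sum n_i$ be at most $\sqrt{A'/\varepsilon}$. If $F_a<G_b$ for two indices $a,b$, then*
$$\Psi_\ell(\varepsilon)\ge\varepsilon\,p_an_b/A' .$$
*Decision stumps suffice as base classifiers. If $\ell$ is strictly convex, every run on the constructed example sets incurs the error.*

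*Proof.* Fix $Q>\sqrt{A'/\varepsilon}$. Move all $F_i,G_i$ to nearby rationals, preserving equalities $F_i=G_i$. If necessary, restore (7) by adjusting one $m_i$ with $F_i\ne G_i$. By continuity the boxes change arbitrarily little. So we may assume that all scores lie in $\sigma\cdot\{-q,\dots,q\}$ for some $\sigma>0$ and some integer $q\ge1$, that the area is below $\varepsilon Q^2$, and that both total masses are below $Q$.

For each $i$ and each $r\in\mathbb Z_{2q}$ create a positive example of mass $p_i/(2q)$ with target score $F_i$, and a negative example of mass $n_i/(2q)$ with target score $G_i$. These examples form the *core*. They have the following attributes.

- The attribute $s$ is the position of box $i$ when the boxes are sorted by increasing $p/n$.
- There are Boolean attributes $b_j\in\{0,1\}$ for $j\in\mathbb Z_{2q}$. An example with index $r$ and target score $c$ has $b_j=1$ for exactly $q+c/\sigma$ cyclically consecutive values of $j$, starting at $r$.

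Add a positive of mass $Q-\sum p_i$ on a new top level of $s$, and a negative of mass $Q-\sum n_i$ on a new bottom level, both with all $b_j=0$. Divide all masses by $Q$. The result is stratified, and $\mathrm{AOC}(s)<\varepsilon$.

For decision stumps, $V$ is spanned by the $b_j$ and the indicators of the levels of $s$. The ensemble $f:=\sigma(\sum_jb_j-q)$ takes the target scores on the core. Consider the derivatives of the core's loss at $f$. In the direction of the indicator of level $i$ the derivative is $(m_i-m_i)/Q=0$. The average of $b_j$ over $r$ is $\frac12+c/(2q\sigma)$, so in the direction of $b_j$ the derivative is a multiple of the sum in (7). Thus $f$ minimizes the loss on the core.

The scores of the two added examples can be chosen freely, because each has its own level. Hence there is a run that equals $f$ on the core, and its ranking error is at least $p_an_b/Q^2$. For the same reason every run minimizes the loss on the core in the limit. If $\ell$ is strictly convex, every run therefore converges to $f$ on the core and eventually misranks the same pairs. Finally, let $Q$ decrease to $\sqrt{A'/\varepsilon}$. ∎

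The designs below share one pattern. Two levels place the positives of one just below the negatives of the other, which contributes a negative amount to the sum in (7). Further levels with $F_i>G_i$ compensate for this while adding little area.

**Theorem 3.** *$\Psi_{\exp}(\varepsilon)\ge(e^{-2}-o(1))\,\varepsilon\lambda/\ln^2\lambda$, and $\Psi_{\log}(\varepsilon)=\Omega(\sqrt\varepsilon/\lambda)$.*

*Proof.* For the exponential loss let $M:=\ln\lambda$, $\tau:=1/\lambda$ and $R:=\lfloor\lambda(\lambda/2-\ln\lambda)\rfloor$. Take the triples
$$\Big(\tfrac1M,\,-M,\,0\Big),\qquad\Big(\tfrac1M,\,-\tau,\,M-\tau\Big),\qquad\Big(\tfrac1{2R},\,j\tau+1,\,j\tau-1\Big)\ \text{ for }-R<j\le R .$$
The first two contribute $-2$ to the sum in (7), and the others contribute $+2$. The latter have $z_j=e/(2R)$ and $\theta_j=j\tau$. By Prop. 1 their area is at most
$$\frac{e^2}{4R}\sum_{j\in\mathbb Z}e^{-|j|\tau}=(1+o(1))\frac{e^2}{\lambda}.$$
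Each of the first two boxes has area $1/(2\lambda M^2)$. By subadditivity we can take $A'=(1+o(1))e^2/\lambda$.

Both total masses are at most $e^{R\tau+1}+2=O(1/(\lambda\sqrt\varepsilon))$, which is below $\sqrt{A'/\varepsilon}$ for small $\varepsilon$. The positives of the second triple lie below the negatives of the first, and the product of their masses is $e^{-\tau}/M^2$. Prop. 6 gives the first claim.

For the logistic loss, $\alpha(a)=1+e^a$ and $\beta(a)=1+e^{-a}$. Take the triples
$$(1/\lambda,\,0,\,\lambda),\qquad(\sqrt\varepsilon,\,\lambda-1,\,\lambda-1),\qquad(1,\,1,\,0).$$
They satisfy (7). Each box has $pn=O(1)$, so $A'$ can be a constant of at least 1. The total masses are at most $1/(e\sqrt\varepsilon)+O(1)$. Finally, $F_2<G_1$ and $p_2n_1\ge1/(e\lambda\sqrt\varepsilon)$, so Prop. 6 applies. ∎

For an arbitrary loss the difficulty is to find a good position for the two levels, since $\omega$ may behave differently at every scale.

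**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that $\Psi_\ell(\varepsilon)\ge c\,\varepsilon\sqrt\lambda$ for every loss $\ell$ and every $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $K:=\lfloor\lambda/5\rfloor$. Whenever $K$ is required to be large, the requirement will not depend on $\ell$.

*Step 1: a grid of scores.* Since $\ell$ is bounded from below, $\omega(a)$ tends to 0 as $a$ increases to $\sup\{a:\omega(a)>0\}\in(0,\infty]$. Starting from $a=0$, the ratio $\alpha(a)/\beta(a)$ thus grows continuously from 1 to $\infty$. Choose $0=\xi_0<\xi_1<\dots$ with $\alpha(\xi_j)/\beta(\xi_j)=4^j$, and let $\xi_{-j}:=-\xi_j$. For all integers $j$ we can write
$$\alpha_j:=\alpha(\xi_j)=2^j\rho_j,\qquad\beta_j:=\beta(\xi_j)=2^{-j}\rho_j .$$
The monotonicity of $\alpha$ and $\beta$ gives $\frac12\le\rho_{j+1}/\rho_j\le2$. Define the relative gaps
$$\eta_j:=\frac{\xi_{j+1}-\xi_j}{\min(\rho_j,\rho_{j+1})} .$$
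The grid is symmetric, with $\rho_{-j}=\rho_j$ and $\eta_{-j-1}=\eta_j$. Multiplying $\ell$ by a positive constant leaves $\Psi_\ell$ unchanged and multiplies all $\eta_j$ by that constant. So we may assume that $\sum_{j=0}^{K-1}\eta_j^2=K$.

*Step 2: compensating levels.* For $0<\gamma\le1$ take the triples
$$\Big(\frac{\gamma\,\eta_l}{\sqrt K\min(\rho_l,\rho_{l+1})},\ \xi_{l+1},\ \xi_l\Big),\qquad0\le l<K .$$
They contribute $\gamma\sqrt K$ to the sum in (7). Their boxes satisfy $p_l\le2^{l+2}\eta_l/\sqrt K$ and $n_l\le2^{1-l}\eta_l/\sqrt K$. Using $2\eta_l\eta_{l'}\le\eta_l^2+\eta_{l'}^2$, their area is at most
$$\frac4K\sum_{l,l'}\eta_l\eta_{l'}2^{-|l-l'|}\le12 .$$

*Step 3: the misranked levels.* For indices $i,j,k\in[-K,K]$ with $i<j$ and $k\ge j-1$, let
$$\mu:=\min\Big\{\sqrt{\frac{\alpha_j}{\alpha_i}},\ \frac{\sqrt K\rho_j}{2(\xi_j-\xi_i)}\Big\},\qquad
\nu:=\min\Big\{\sqrt{\frac{\beta_j}{\beta_k}},\ \frac{\sqrt K\rho_j}{2(\xi_k-\xi_{j-1})}\Big\}.$$
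If $k=j-1$, the last quotient is read as $\infty$, and then $\nu\ge\frac12$. Add the triples
$$(\mu/\rho_j,\ \xi_i,\ \xi_j),\qquad(\nu/\rho_j,\ \xi_{j-1},\ \xi_k).$$
Their contribution to the sum in (7) lies in $[-\sqrt K,0)$, so a suitable $\gamma$ yields a design.

Since $\rho_j^2=\alpha_j\beta_j$, each of the two new boxes has area at most $\frac12$. The total area is at most $(\sqrt{12}+\sqrt2)^2\le24$. From $\mu,\nu\le4^K$ we see that the total masses are $O(8^K)$, which is below $\sqrt{24/\varepsilon}$ for large $K$.

The positives of the second new triple lie below the negatives of the first. The product of their masses is $\mu\nu\,\alpha_{j-1}/\alpha_j\ge\mu\nu/4$. By Prop. 6,
$$\Psi_\ell(\varepsilon)\ge\varepsilon\,\mu\nu/96 .$$
It remains to find indices with $\mu\nu\ge\sqrt K/160$.

*Step 4: choosing the indices.* Let $T:=\lceil\log_2K\rceil$. Among $\lfloor K/(4T)\rfloor$ disjoint blocks of $4T$ consecutive gaps in $[0,K]$, one has $\sum\eta_l^2\le5T$ for large $K$. By Cauchy–Schwarz this block also has $\sum\eta_l\le5T$.

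Let its grid indices be $a,\dots,a+4T$, and let $j$ maximize $\rho$ on $[a+T,a+3T]$. Replacing the block by its mirror image if necessary, we may assume that $j\ge a+2T$. Put $i:=j-T$. Then $\rho_l\le\rho_j$ for $i\le l\le j$, and hence
$$\alpha_j/\alpha_i\ge2^T\ge K,\qquad\xi_j-\xi_i\le5T\rho_j .$$
For $l\ge j$ write $D_l:=(\xi_l-\xi_i)/\rho_l$, so that $D_j\le5T$. As $\alpha_l\ge\alpha_j$, using $i$ and $l$ as the first two indices in Step 3 gives
$$\mu\ge\sqrt K/\max(1,2D_l). \tag{8}$$
Let $T':=\lfloor T/4\rfloor$ and $k:=j+T'$, which still lies in the block.

Suppose first that $\beta_j/\beta_k\ge T^2$. We have $\xi_k-\xi_{j-1}\le5T\,2^{T'}\rho_j$ and $2^{T'}\le(2K)^{1/4}$. So for large $K$ the indices $(i,j,k)$ give $\nu\ge T$. By (8) they give $\mu\ge\sqrt K/(10T)$, and thus $\mu\nu\ge\sqrt K/10$.

Suppose now that $\beta_j/\beta_k<T^2$, that is, $\rho_j/\rho_k<T^22^{-T'}$. We claim that $D_l<40$ for some $l\in[j,k]$. Otherwise, for $j\le l<k$,
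$$D_{l+1}\rho_{l+1}\le(D_l+\eta_l)\rho_l\le D_l\rho_l\,e^{\eta_l/40}.$$
Multiplying these inequalities yields
$$40\le D_k\le5T\cdot e^{T/8}\cdot T^2\,2^{-T'} .$$
The right-hand side tends to 0 because $\frac14\ln2>\frac18$, a contradiction for large $K$. For an index $l$ as claimed, use $(i,l,l-1)$ in Step 3. Then $\mu\ge\sqrt K/80$ by (8), and $\nu\ge\frac12$. ∎

Because the constants are absolute, choosing the loss with knowledge of $\varepsilon$ does not help. Theorems 1 to 4 together give the following.

**Corollary 1.** *As $\varepsilon\to0$,*
$$\Psi_{\exp}(\varepsilon)\sim\frac{\varepsilon\lambda}{e^2\ln^2\lambda},\qquad\Psi_{\log}(\varepsilon)=\Theta\Big(\frac{\sqrt\varepsilon}\lambda\Big),\qquad\inf_\ell\Psi_\ell(\varepsilon)=\Theta\big(\varepsilon\sqrt\lambda\big),$$
*and the Matsushita loss attains the infimum up to an absolute constant factor.*

## 5 Conclusions

When boosting has converged, every available ranking is stratified level by level in the inner PN space. This limits the damage that the remaining attributes can do. For AdaBoost and Ada²Boost the worst-case damage was determined up to a factor of $1+o(1)$, and for the logistic loss it is polynomially larger. Every differentiable convex loss can lose a factor of order $\sqrt{\ln(1/\varepsilon)}$, and the Matsushita loss loses no more than that.

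The results concern the training set and runs to convergence. They do not cover early stopping or nondifferentiable losses. The gap between the exponential and the Matsushita loss grows very slowly, and no practical advantage of the latter is claimed. The best constant in front of $\varepsilon\sqrt{\ln(1/\varepsilon)}$ remains open.
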